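# How Much Attribute Efficiency Does Composition Need? A Sharp Threshold for Integer Shatter Exponents under Low-Noise Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Mazzawi proved that an attribute efficient outer class can be composed with any inner class that is learnable from hypotheses with polynomial shatter coefficient. Suppose the outer learner asks $\mathrm{poly}(k)\,n^\beta$ equivalence queries when $k$ of its $n$ variables are used, and the inner hypotheses have shatter coefficient at most $\gamma m^d$. Then their algorithm is polynomial whenever $\beta<1/d$. Assuming low-noise sparse LPN, we show that for every integer $d\ge1$ no algorithm can raise this threshold.

The main step is unconditional. We give an explicit outer class of linear subspaces and a deterministic polynomial time algorithm that learns it with $O(kn^{1/d}\log^2 n)$ queries. Under the assumption, the exponent $1/d$ is optimal for polynomial time learners of this class, and its composition with parities of $d$ substrings is not learnable in polynomial time.

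## 1 Introduction

The Composition Lemma [13, 17] learns a composed class $\mathcal C_1(C_2)$ by treating each concept of the inner class $C_2$ as a variable for the outer class $\mathcal C_1$. It is efficient only when $C_2$ is small. Bshouty and Mazzawi [6] extended it to exponentially large inner classes. They require that the inner hypotheses have few projections on every sample, and that the outer learner be attribute efficient. Their applications use WINNOW [15], whose query complexity is logarithmic in the number of variables.

In this paper we ask how far the second requirement can be weakened. We measure the two requirements by exponents.

- An outer class, closed under combinations, has *query exponent* $\beta$ if a deterministic polynomial time algorithm learns its concepts of size $k$ over $n$ variables with $\mathrm{poly}(k)\,n^\beta$ equivalence queries.
- An inner class has *shatter exponent* $d$ if a deterministic polynomial time algorithm learns it from a hypothesis class with at most $\gamma m^d$ projections on any $m$ points. Here $\gamma$ is polynomial in the instance length.

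The next subsections state the results and relate them to earlier work.

### 1.1 The Threshold

We show the following for every integer $d\ge 1$.

1. If $\beta<1/d$, then every composition of a class of query exponent $\beta$ with a class of shatter exponent $d$ is learnable in polynomial time. This follows directly from [6].
2. If $\beta>1/d$ and low-noise sparse LPN is hard (Assumption 1), then some such composition is not learnable in polynomial time. This holds even for randomized learners whose hypotheses are arbitrary circuits.

Thus $\mathrm{poly}(k)\,n^{o(1)}$ queries suffice for composing with all inner classes of bounded shatter exponent. Under the assumption, no bound $\mathrm{poly}(k)\,n^\beta$ with a fixed $\beta>0$ suffices. The inner class in (2) is very simple: its concepts are parities of at most $d$ of the substring functions studied in [6].

When the inner hypotheses have constant VC-dimension, Bshouty [5] showed that the outer function can be arbitrary. The threshold therefore belongs to the more general setting introduced in [6].

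### 1.2 Classes with Optimal Query Exponent $1/d$

To prove (2) for $d\ge2$ we need an outer class that is learnable with far fewer than $n$ queries and is still hard to compose. Sparse parities are not known to be such a class. Their polynomial time learners use about $n^{1-1/k}$ examples or mistakes [14, 7], and this exponent tends to 1.

Our class $\mathcal P_d$ consists of parity checks that also require every sum of at most $d$ of their variables to appear as a variable. We learn it unconditionally with $O(kn^{1/d}\log^2n)$ queries. Under Assumption 1, no polynomial time learner achieves an exponent below $1/d$.

Servedio [18] gave, under a cryptographic assumption, a class that is learnable in polynomial time but not attribute efficiently in polynomial time. That result does not address composition, where the outer class must be closed under combinations and the hard examples must come from an inner class with few projections.

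The source of our hardness is a recursive use of sparse LPN. It is due to Braun et al. [4], and Boyle et al. [3] had earlier used sparse noise at several scales. We prove the version we need (Lemma 3) and claim no novelty for it. The case $d=1$ of (2) is little more than that lemma. The new contribution is the class $\mathcal P_d$, its learning algorithm, and the resulting threshold for every $d\ge2$.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We identify $\{0,1\}$ with $\mathbb F_2$. For a function $g$ and a set of points $P$, the projection $g|_P$ is the vector of values of $g$ on $P$. The *shatter coefficient* $\mathcal S(H,m)$ is the largest number of distinct projections of members of $H$ on a set of $m$ points.

Let $\mathcal C=\{C^{(n)}\}$, where $C^{(n)}$ is a class over $\{0,1\}^n$. As in [6], $\mathcal C$ is *closed under combinations* if
$$\hat f(x_{i_1},\dots,x_{i_k})\in C^{(n)}$$
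for all $\hat f\in C^{(k)}$ and all $i_1,\dots,i_k\in[n]$, with repetitions allowed. We say that a concept of this form has *size* at most $k$. The composition $\mathcal C(C_2)$ consists of the functions $\hat f(p_1,\dots,p_k)$ with $\hat f\in C^{(k)}$ and $p_i\in C_2$.

We use the following inequality of Goldreich, Karloff, Schulman and Trevisan [10], and recall its entropy proof.

**Lemma 1.** *Let $v_1,\dots,v_m$ be vectors over $\mathbb F_2$, not necessarily distinct, and let $a_1,\dots,a_s$ be linearly independent. For each $i$, let $M_i$ be a matching on $[m]$ such that $v_p+v_{p'}=a_i$ for all $\{p,p'\}\in M_i$. Then*
$$\sum_{i=1}^s|M_i|\le\tfrac12\, m\log m.$$

*Proof.* Choose linear functionals $\lambda_i$ with $\lambda_i(a_i)=1$ and $\lambda_i(a_j)=0$ for $j\ne i$. Let $p$ be uniform in $[m]$ and let $Y_i=\lambda_i(v_p)$. Let $Z_i$ be the edge of $M_i$ containing $p$, or $\{p\}$ if there is no such edge.

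For $j\ne i$, the value $Y_j$ is determined by $Z_i$. Given that $Z_i$ is a particular edge, $Y_i$ is a uniform bit. Writing $\mathrm H$ for entropy,
$$\log m\ge\sum_i \mathrm H(Y_i\mid Y_1,\dots,Y_{i-1})\ge\sum_i\mathrm H(Y_i\mid Z_i)=\sum_i\frac{2|M_i|}{m}.\qquad\blacksquare$$

### 2.1 The Learning Model

We work in the exact learning model with equivalence queries only [2, 15]. The query $\mathrm{EQ}(h)$ returns "YES" if $h$ is equivalent to the target $f$. Otherwise it returns a point on which they differ. The learner finishes when it receives "YES". Unless a hypothesis class is specified, hypotheses are boolean circuits.

The learner is given a bound $k$ on the size of the target. For a composed target, $k$ bounds the number of inner concepts. *Polynomial time* means polynomial in $k$ and the instance length. The exponents $d$ and $\beta$ are constants. Our algorithms are deterministic, and our lower bounds allow randomized learners with success probability $2/3$.

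### 2.2 The Assumption

**Assumption 1 (Low-noise sparse LPN).** *For every constant $\delta\in(0,1)$ there are distributions $\mathcal D_N$ on $\lfloor N^{1+\delta}\rfloor\times N$ binary matrices, with at most $\kappa(N)=N^{o(1)}$ ones in each row, such that every family of polynomial size circuits has advantage $o(1)$ in distinguishing*
$$(A,\;As+e)\quad\text{from}\quad(A,\;u).$$
*Here $A\sim\mathcal D_N$, the vectors $s$ and $u$ are uniform, and the entries of $e$ are independent and equal to 1 with probability $N^{\delta-1}$.*

Sparse LPN goes back to Alekhnovich [1]. The usual candidate for $\mathcal D_N$ has independent random rows of large constant or logarithmic weight. See [4, 8] for discussions of the known attacks. We need the assumption for arbitrarily small $\delta$, a lower noise regime than many applications require. It is used only in Section 5.

## 3 The Composition Theorem

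In this section we recall the result of [6] and derive the positive side of the threshold.

Let $\mathcal C_1$ be closed under combinations and learnable over $n$ variables in time $t_1(n)$ with $q_1(n)$ queries. Let $C_2$ be learnable from $H$ in time $t_2$ with $q$ queries. As in [6], hypotheses can be recognized and evaluated in polynomial time. Define
$$\rho_0=0,\qquad \rho_{i+1}=\rho_i+q_1(\mathcal S(H,\rho_i)),\qquad \rho=\rho_{kq}.$$
Theorem 1 of [6] learns any target $\hat f(p_1,\dots,p_k)\in\mathcal C_1(C_2)$ with $\rho$ queries. Its time is polynomial in $k$, $q$, $t_2$, $\rho$, $\mathcal S(H,\rho)$ and $t_1(\mathcal S(H,\rho))$.

**Lemma 2.** *If $\mathcal C_1$ has query exponent $\beta$, $C_2$ has shatter exponent $d$, and $\beta d<1$, then $\mathcal C_1(C_2)$ is learnable in polynomial time. Here $d$ need not be an integer.*

*Proof.* Apply the theorem to the concepts of $\mathcal C_1$ of size at most $k$, which form a class closed under combinations. Let $q_1(n)=Kn^\beta$ with $K=\mathrm{poly}(k)$, and let $\mathcal S(H,m)\le\gamma m^d$ for $m\ge1$. Each of the $kq$ increments in the recurrence is at most $K(\gamma\rho^d)^\beta$. Hence
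$$\rho\le\left(kqK\gamma^\beta\right)^{1/(1-\beta d)}.$$
All the quantities in the time bound are therefore polynomial. ■

## 4 The Algorithm

In this section we define the outer class and learn it. Fix an integer $d\ge1$. For $r\ge0$, take one variable $z_S$ for each $S\subseteq[r]$ with $|S|\le d$, including $S=\emptyset$. Let
$$\Phi_{r,d}(z)=\Big[\bigoplus_{i=1}^r z_{\{i\}}=0\Big]\;\wedge\;\bigwedge_{|S|\le d}\Big[z_S=\bigoplus_{i\in S}z_{\{i\}}\Big].$$
The class $\mathcal P_d$ over $\{0,1\}^n$ consists of all functions
$$f(x)=\Phi_{r,d}\big((x_{\pi(S)})_{|S|\le d}\big),$$
where $r\ge0$ and $\pi$ is any map from these sets $S$ to $[n]$. It is closed under combinations by definition.

Throughout this section $n\ge2$, and $f$ is such a target of size at most $k$. We may then choose $\pi$ so that its image $J$ has at most $k$ elements. Let $U=f^{-1}(1)$. This is a linear subspace of $\mathbb F_2^n$, and membership in it depends only on the coordinates in $J$.

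The idea of the algorithm is as follows. Let $P\subseteq U$ be the positive examples seen so far, and view each variable as its column of values on $P$. The column of a variable $x_{\pi(\{i\})}$ may be the sum of many disjoint pairs of columns. By Lemma 1, all columns with this property span a space of small dimension. If this holds for every $i$, we obtain a set of variables that contains $J$ and has small rank on $P$.

Otherwise, for some $i$, a small set of columns meets all such pairs. From this small set we can recover every sum of at most $d-1$ of the variables in the parity. We guess the variable and continue with a shorter list. After at most $d-1$ such steps, the first case must occur.

The low rank set may contain almost all the variables, and it changes as examples arrive. Subsection 4.1 shows how to learn from such a set. Subsection 4.2 constructs the sets, and Subsection 4.3 combines the two.

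### 4.1 Learning from Hints of Small Rank

For $I\subseteq[n]$, let $\mathrm{rk}_P(I)$ be the rank of the columns $\{x_i|_P: i\in I\}$. Adding a point $z$ to $P$ increases this rank by 0 or 1. The increase is 0 exactly when $z$ agrees on $I$ with a linear combination of points of $P$. Therefore, for $P\subseteq U$,
$$J\subseteq I\ \text{ and }\ \mathrm{rk}_{P\cup\{z\}}(I)=\mathrm{rk}_P(I)\quad\Longrightarrow\quad f(z)=1.\tag{1}$$

For positive weights $w_1,\dots,w_n$, write $w(I)=\sum_{i\in I}w_i$ and define
$$\Psi(P,w)=\min_{I\subseteq[n]}\big(\mathrm{rk}_P(I)+w([n]\setminus I)\big).$$
This is a standard expression from matroid theory [9]. The function being minimized is submodular, and a rational submodular function can be minimized in polynomial time [11]. So $\Psi$ and a minimizing set are computable in polynomial time.

The procedure in Figure 1 uses $\Psi$ to combine the doubling rule of WINNOW [15] with the closure algorithm for subspaces [12]. With each example it receives a set $B\subseteq[n]$, called a *hint*.

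```
Procedure Rank_Winnow

Initially w_i = 1/n for all i, and P is any set of positive examples.

Predict(z):
1. If Ψ(P ∪ {z}, w) < Ψ(P, w) + 1 then return 1 else return 0.

Update(z, f(z), B):
2. If f(z) = 1 then P ← P ∪ {z}.
3. If f(z) = 0 and Predict(z) = 1 then
4.      I ← a set that attains the minimum in Ψ(P ∪ {z}, w);
5.      w_i ← 2 w_i for every i in B \ I.
```

**Fig. 1.** A procedure that learns from hints

**Fact 1.** *Suppose that at every update the hint satisfies $J\subseteq B$ and $\mathrm{rk}_P(B)\le\Delta$, for the current $P$. Then on any sequence of examples labeled by $f$,* Rank_Winnow *makes at most*
$$1+(\Delta+2)\,k\log(2n)$$
*wrong predictions.*

*Proof.* Consider a false positive $z$, and let $I$ be the set chosen in line 4. We make three observations.

First, some weight in $J$ is doubled. Indeed, if $\mathrm{rk}_{P\cup\{z\}}(I)=\mathrm{rk}_P(I)+1$, then $\Psi(P\cup\{z\},w)\ge\Psi(P,w)+1$, and the prediction would have been 0. So the two ranks are equal. Since $f(z)=0$, (1) gives $J\not\subseteq I$. As $J\subseteq B$, the set $B\setminus I$ meets $J$.

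Second, every $i\notin I$ has $w_i\le1$. Otherwise adding $i$ to $I$ would strictly decrease the minimized expression. Thus no weight ever exceeds 2, and each weight is doubled at most $\log(2n)$ times. Together with the first observation, this bounds the number of false positives by $k\log(2n)$.

Third, comparing $I$ with $I\cup B$ in the minimum gives
$$w(B\setminus I)\le \mathrm{rk}_{P\cup\{z\}}(I\cup B)-\mathrm{rk}_{P\cup\{z\}}(I)\le\mathrm{rk}_{P\cup\{z\}}(B)\le\Delta+1.$$
So the total weight never exceeds $1+(\Delta+1)k\log(2n)$.

It remains to count false negatives. The value $\Psi(P,w)$ is nonnegative, and it is at most the total weight, as the choice $I=\emptyset$ shows. It never decreases, because both $P$ and the weights only grow. Each false negative increases it by at least 1. Hence there are at most $1+(\Delta+1)k\log(2n)$ false negatives. ■

### 4.2 Finding the Hints

Let $\nu=\lceil n^{1/d}\rceil$. A *list* $G$ is a finite sequence of linear forms on $\mathbb F_2^n$, and $|G|$ is its number of entries, counting repetitions.

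For $0\le t\le d$, call $G$ *$t$-rich* if, for every $S\subseteq[r]$ with $|S|\le t$, some entry $g_S$ of $G$ agrees with $x_{\pi(S)}$ on all of $U$. The list $(x_1,\dots,x_n)$ is $d$-rich. Every $0$-rich list is nonempty.

Let $a$ be an entry of $G$ with $a|_P\ne0$. Define the graph $\Gamma_a(G,P)$ on the entries of $G$ by joining $g$ and $g'$ when
$$(g+g')|_P=a|_P.$$
This graph has no loops. We call an entry $a$ *light* if $a|_P\neq0$ and every matching in $\Gamma_a(G,P)$ has fewer than $|G|/(4\nu)$ edges. When $P$ grows, nonzero columns stay nonzero and edges can only disappear. So **a light entry remains light**.

Define the hint
$$B(G,P)=\big\{i\in[n] : x_i|_P\in\mathrm{span}\{a|_P: a\text{ is an entry of }G\text{ that is not light}\}\big\}.$$

For a light entry $a$, take a maximum matching in $\Gamma_a(G,P)$. Let $G/a$ be the list containing $g$ and $g+a$ for each endpoint $g$ of this matching. It has four entries per edge, so
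$$|G/a|<|G|/\nu.\tag{2}$$
The hint and the lists $G/a$ are computable in polynomial time from $G$ and $P$.

**Fact 2.** *For every nonempty list $G$, we have $\mathrm{rk}_P(B(G,P))\le2\nu\log|G|$.*

*Proof.* Choose a basis of the span in the definition of $B(G,P)$ from among the columns of the entries that are not light. Let $s$ be its size. Each basis vector is nonzero, so it has a matching with at least $|G|/(4\nu)$ edges. Lemma 1, applied to the columns of the entries of $G$, gives
$$s\cdot\frac{|G|}{4\nu}\le\frac12|G|\log|G|.\qquad\blacksquare$$

**Fact 3.** *Let $P\subseteq U$, and let $G$ be $t$-rich for some $t\ge1$, with entries $g_S$ as in the definition.*

1. *If none of $g_{\{1\}},\dots,g_{\{r\}}$ is light, then $J\subseteq B(G,P)$.*
2. *If $a=g_{\{i\}}$ is light, then $G/a$ is $(t-1)$-rich.*

*Proof.* By the definition of $\Phi_{r,d}$, for every $|S|\le d$ we have
$$x_{\pi(S)}=\sum_{i\in S}g_{\{i\}}\quad\text{on }U.\tag{3}$$
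Since $P\subseteq U$, this proves the first statement.

For the second, let $|S|\le t-1$, and let $S'$ be the symmetric difference of $S$ and $\{i\}$. Then $|S'|\le t$, and by (3) we have $g_S+g_{S'}=a$ on $U$. Since $a|_P\ne0$, the entries $g_S$ and $g_{S'}$ are distinct, and they are adjacent in $\Gamma_a(G,P)$.

The endpoints of a maximum matching meet every edge. So $G/a$ contains $g_S$ or $g_{S'}+a$. Both forms agree with $x_{\pi(S)}$ on $U$. ■

### 4.3 The Main Algorithm

The learner does not know which list is rich. It runs one copy of Rank_Winnow for each candidate list and combines them by Weighted Majority [16]. Set
$$\Delta=2\nu\log n,\qquad M=1+(\Delta+2)k\log(2n),\qquad L=\lceil3(M+d\log n)\rceil.$$

```
Algorithm Learn(n, k, d)

 1. P ← ∅;  Lists ← {(x_1, ..., x_n)}.
 2. For stage j = 1 to d do
 3.     For each G in Lists, start a new copy of Rank_Winnow
        with vote μ_G ← 1.
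        (The copies share P. Each has its own weights w.)
 4.     Repeat L times
 5.         h ← the μ-weighted majority of the copies' Predict
            functions, with ties broken to 0.
 6.         Ask EQ(h). If the answer is "YES" then return h.
 7.         Let z be the counterexample, so f(z) = 1 − h(z).
 8.         Halve μ_G for each copy that predicts wrongly on z.
 9.         Run Update(z, f(z), B(G, P)) in the copy of each G.
10.     Lists ← {G/a : G in Lists, a is light in G, G/a is nonempty}.
```

**Fig. 2.** An algorithm that learns $\mathcal P_d$

We now prove the upper bound.

**Theorem 1.** *For every fixed integer $d\ge1$, the algorithm in Figure 2 learns the concepts of $\mathcal P_d$ of size at most $k$ in deterministic polynomial time with*
$$O(k\,n^{1/d}\log^2n)$$
*equivalence queries. In particular, $\mathcal P_d$ has query exponent $\beta$ for every $\beta>1/d$.*

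*Proof.* We show by induction that, if stage $j$ is reached, then at its start:

- there are at most $n^{j-1}$ lists;
- every list has at most $n/\nu^{j-1}$ entries;
- some list is $(d-j+1)$-rich.

All three statements hold for $j=1$. The first two are preserved by line 10 and (2). For the third, let $G$ be a $(d-j+1)$-rich list, and suppose stage $j$ ends without the answer "YES".

Assume that none of the entries $g_{\{i\}}$ of $G$ is light at the end of the stage. Then none was light at any time during the stage. By Facts 2 and 3, every hint given to the copy of $G$ contained $J$ and had rank at most $\Delta$. By Fact 1, this copy erred on at most $M$ of the counterexamples. Its final vote is therefore at least $2^{-M}$.

On each counterexample at least half of the total vote is wrong, so the total vote is multiplied by at most $3/4$. Hence
$$2^{-M}\le n^{d}(3/4)^L.$$
This gives $L\le(M+d\log n)/\log(4/3)<3(M+d\log n)$, contradicting the choice of $L$.

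So some $a=g_{\{i\}}$ is light at the end of the stage. By Fact 3, the list $G/a$ is $(d-j)$-rich, and in particular nonempty. This completes the induction.

If stage $d$ ended without "YES", the same argument and (2) would give a $0$-rich list with fewer than $n/\nu^d\le1$ entries. This is impossible. Thus the algorithm receives "YES" within $dL=O(kn^{1/d}\log^2n)$ queries.

There are at most $n^{d-1}$ copies in any stage, and $|P|\le dL$. All weights and votes have polynomial bit length. Each update and each evaluation of $h$ takes polynomial time, so $h$ can also be written as a circuit in polynomial time. ■

## 5 Lower Bounds

In this section we first construct hard linear problems and then embed them in a composed class.

Let $R$ be a binary matrix with $T$ rows and at most $2T$ columns, and let $e$ be a binary vector with one entry per column. Call $(R,e)$ an *$\varepsilon$-sparse table* if $e$ and every row of $R$ have at most $T^\varepsilon$ ones.

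A *table learner* receives $R$ and must find $y=Re$. It asks equivalence queries with vectors in $\{0,1\}^T$. A counterexample is an index at which the vector differs from $y$.

The proof of the next lemma uses the recursion of [4].

**Lemma 3.** *Under Assumption 1, for every $\varepsilon\in(0,1)$, no randomized $\mathrm{poly}(T)$ time algorithm learns all $\varepsilon$-sparse tables, for all large $T$, with at most $T^{1-\varepsilon}$ queries.*

*Proof.* Let $\delta=\varepsilon/3$, and fix an integer $b$ with $(1+\delta)^b\ge1/\delta$. For large $N$, put
$$N_0=N,\qquad N_j=\lfloor N_{j-1}^{1+\delta}\rfloor,\qquad T=N_b.$$
Then $N\le T^{2\delta}$ and $T=\mathrm{poly}(N)$.

Let $y_0=e_0$ be uniform in $\mathbb F_2^N$. For $j=1,\dots,b$, independently draw $A_j\sim\mathcal D_{N_{j-1}}$ and a noise vector $e_j\in\mathbb F_2^{N_j}$ of rate $N_{j-1}^{\delta-1}$. Set
$$y_j=A_jy_{j-1}+e_j.$$
Then $y_b=Re$, where $e=(e_0,\dots,e_b)$ and
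$$R=[\,A_b\cdots A_1\mid A_b\cdots A_2\mid\cdots\mid A_b\mid \mathrm{Id}_T\,].$$

*The table is sparse.* For large $N$, the matrix $R$ has $\sum_jN_j\le2T$ columns. The maximum row weight of a product is at most the product of the maximum row weights. Since $b$ is constant, each row of $R$ has at most $T^{o(1)}$ ones. The expected number of ones in $e$ is at most
$$N+\sum_{j=1}^bN_{j-1}^{2\delta}\le(b+1)T^{2\delta}.$$
By Markov's inequality, $(R,e)$ is $\varepsilon$-sparse with probability $1-o(1)$.

*The labels are pseudorandom.* Let $\mathcal E_j$ be the distribution of $(R,y_b)$ when $y_j$ is replaced by an independent uniform vector and the later vectors are computed from it. Then $\mathcal E_0$ is the distribution above. In $\mathcal E_b$, the labels are uniform and independent of $R$.

The distributions $\mathcal E_{j-1}$ and $\mathcal E_j$ differ only in whether $(A_j,y_j)$ is a sparse LPN sample in dimension $N_{j-1}$ or has uniform $y_j$. Given a circuit of size $\mathrm{poly}(T)$ that distinguishes them, we can fix the other matrices and the later noise vectors without decreasing its advantage. The resulting distinguisher has size $\mathrm{poly}(N_{j-1})$, so its advantage is $o(1)$ by Assumption 1. Since $b$ is constant, polynomial size circuits distinguish $\mathcal E_0$ from $\mathcal E_b$ with advantage $o(1)$.

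*A learner gives a distinguisher.* Given $(R,y)$, run the supposed learner on $R$, stopping it if it exceeds its time bound or $Q=\lfloor T^{1-\varepsilon}\rfloor$ queries. Answer each query with the first index at which it differs from $y$. Accept if some query equals $y$.

Under $\mathcal E_0$, we accept with probability at least $2/3-o(1)$. Under $\mathcal E_b$, fix $R$ and the learner's random bits. Each query is determined by the indices returned earlier. So at most $\sum_{i<Q}T^i\le T^Q$ vectors can ever be queried, and we accept with probability at most $T^Q2^{-T}=o(1)$. This is a contradiction. ■

We now define the inner class. For a nonempty binary string $\sigma$ of length at most $\ell$, let $f_\sigma:\{0,1\}^\ell\to\{0,1\}$ indicate whether $\sigma$ is a substring of its input. Let
$$W_d=\Big\{\bigoplus_{\sigma\in Z}f_\sigma \;:\; |Z|\le d\Big\}.$$
The empty parity is the constant 0.

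**Fact 4.** *We have $\mathcal S(W_d,m)\le(\ell^2+1)^dm^d$ for $m\ge1$. For fixed $d$, the class $W_d$ is learnable from $W_d$ in polynomial time with at most $(\ell^2+1)^d$ queries. Hence $W_d$ has shatter exponent $d$.*

*Proof.* Any $m$ instances contain at most $\ell^2m$ distinct nonempty substrings. The other $f_\sigma$ vanish on these instances. So there are at most $(\ell^2m+1)^d$ projections.

The learner keeps a queue of sets, initially containing only $\emptyset$. It removes a set $Z$ and queries its parity. If it receives a counterexample $x$ and $|Z|<d$, it adds $Z\cup\{\sigma\}$ to the queue for every nonempty substring $\sigma\notin Z$ of $x$.

Let $Z^*$ define the target. If $Z\subseteq Z^*$, then every counterexample to $Z$ contains a string of $Z^*\setminus Z$. So the search reaches $Z^*$ unless it succeeds earlier. The search tree has depth at most $d$ and at most $\ell^2$ children per node. ■

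**Theorem 2.** *Under Assumption 1, for every integer $d\ge1$, the class $\mathcal P_d(W_d)$ is not learnable in polynomial time, even by a randomized algorithm with circuits as hypotheses.*

*Proof.* Suppose a learner has time and query complexity $O((k\ell)^c)$ for a constant $c\ge1$. Choose $\varepsilon>0$ with $\varepsilon(c(d+2)+1)<1$. We use this learner to learn any $\varepsilon$-sparse table $(R,e)$.

Let $s=\lceil\log(2T)\rceil$ and give each column $j$ of $R$ a distinct $s$-bit name $b_1\cdots b_s$. Associate with it the string
$$\sigma_j=110\,b_10\,b_20\cdots b_s0.$$
For row $i$, let $x^{(i)}$ be the concatenation of the strings $\sigma_j$ with $R_{ij}=1$, padded with zeros to length $\ell=\lceil T^\varepsilon\rceil(2s+3)$. The pattern $11$ occurs in $x^{(i)}$ only at the start of a block. Therefore
$$f_{\sigma_j}(x^{(i)})=R_{ij}.$$

Let $j_1,\dots,j_r$ be the positions of the ones of $e$. For $S\subseteq[r]$ with $|S|\le d$, define
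$$p_S=\bigoplus_{a\in S}f_{\sigma_{j_a}}\in W_d,\qquad F=\Phi_{r,d}\big((p_S)_{|S|\le d}\big).$$
Then $F\in\mathcal P_d(W_d)$, and it uses at most $k=(\lfloor T^\varepsilon\rfloor+1)^d$ inner concepts. The constraints $p_S=\bigoplus_{a\in S}p_{\{a\}}$ hold identically, so
$$F(x^{(i)})=1\oplus(Re)_i.$$

Run the learner with parameters $k$ and $\ell$. Replace each hypothesis $h$ by the table query $(1\oplus h(x^{(i)}))_{i\in[T]}$. If the answer is "YES", the table is learned. If the answer is an index $i$, return $x^{(i)}$, which is a valid counterexample for the target $F$.

The simulation needs only $R$ and runs in time $\mathrm{poly}(T)$. For large $T$ we have $k\ell\le T^{\varepsilon(d+2)}$, so it asks at most $T^{1-\varepsilon}$ queries. This contradicts Lemma 3. ■

The same tables show that the exponent in Theorem 1 is optimal.

**Theorem 3.** *Under Assumption 1, for every integer $d\ge1$ and every $0\le\beta<1/d$, no randomized polynomial time algorithm learns $\mathcal P_d$ with $\mathrm{poly}(k)\,n^\beta$ equivalence queries.*

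*Proof.* Suppose a learner asks $O(k^cn^\beta)$ queries. Choose $\varepsilon>0$ with $\varepsilon(cd+1)<1-\beta d$.

Given an $\varepsilon$-sparse table $(R,e)$, introduce a variable for each set $Z$ of at most $d$ columns. There are $n\le(2T+1)^d$ variables. Map row $i$ to the assignment that gives this variable the value $\bigoplus_{j\in Z}R_{ij}$.

Apply $\Phi_{r,d}$ to the variables indexed by subsets of the support of $e$, where $r$ is the size of that support. This is a concept of $\mathcal P_d$ of size at most $(T^\varepsilon+1)^d$. Its value on the $i$th assignment is $1\oplus(Re)_i$.

The simulation in Theorem 2 now learns the table in time $\mathrm{poly}(T)$ with $O(T^{\varepsilon cd+\beta d})$ queries. This is at most $T^{1-\varepsilon}$ for large $T$, contradicting Lemma 3. ■

We can now state the threshold.

**Corollary 1.** *Suppose Assumption 1 holds, and let $d\ge1$ be an integer.*

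1. *The statement "every composition of a class of query exponent $\beta$ with a class of shatter exponent $d$ is learnable in polynomial time" is true for $\beta<1/d$ and false for $\beta>1/d$.*
2. *The composition of $\mathcal P_d$ with any class of shatter exponent $d'<d$ is learnable in polynomial time. Its composition with $W_d$, which has shatter exponent $d$, is not.*

*Proof.* The negative statements follow from Theorems 1 and 2 and Fact 4. The positive statement in (1) is Lemma 2. For the one in (2), choose $\beta>1/d$ with $\beta d'<1$ and apply Theorem 1 and Lemma 2. ■

Some complexity assumption is unavoidable here. There are at most $2^{k^2}$ subspaces of $\mathbb F_2^k$, so the Halving Algorithm [15] learns $\mathcal P_d(W_d)$ with polynomially many queries and in polynomial space. An unconditional proof of Theorem 2 would therefore separate P from PSPACE.

Two cases are not settled in this paper. One is the boundary $\beta=1/d$ itself, since Theorem 1 has logarithmic factors. The other is a non-integer shatter exponent $d>1$, for which our results place the threshold between $1/d$ and $1/\lfloor d\rfloor$.
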